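\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\bbP{\mathbb P}
\def\eps{\varepsilon}
\def\sB{\mathsf B}
\def\sE{\mathsf E}
\def\cE{\mathcal E}
\def\cL{\mathcal L}
\def\fF{\mathfrak F}
\def\Ind{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{Memory in stochastic neural field equations:\\ A logarithmic threshold for the noise correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bistable neural field stores one bit of information. We ask whether it keeps this bit forever under noise, for excitatory fields on $\R^N$ with additive noise that is white in time and correlated in space. We first show that if the correlations decay more slowly than $1/\log|x|$, then there is exactly one stationary law, however weak the noise. This holds in every dimension, for every bounded nondecreasing Lipschitz gain and every nonnegative kernel with a uniformly bounded moment of positive order. We then consider bistable sigmoid gains and smooth, compactly supported convolution kernels that are positive at the origin. Under an integral condition on the noise, which allows correlations of order $(\log|x|)^{-1-\eta}$, a criterion on the speeds of planar fronts decides whether one phase or two survive weak noise, for all but at most two bistable values of the input. Two phases occur for suitable asymmetric kernels when $N\geq2$, so the power of the logarithm is optimal. Finally, for fields satisfying the two-phase criterion and smooth noise of finite range and strength $\eps$, we show that the critical correlation length is the Kramers time $e^{\Delta/\eps^2}$ of the space-clamped equation, to leading exponential order.

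\medskip
\noindent\textit{Keywords:} Stochastic neural field equations, spatially correlated noise, synchronization by noise, phase coexistence, Toom's theorem.

\medskip
\noindent\textit{AMS subject classifications:} 60H20, 60K35, 37H30, 92C20.
\end{abstract}

\section{Introduction}

Neural field equations go back to Wilson and Cowan \cite{WC} and Amari \cite{Amari}, and describe the coarse-grained activity of a piece of cortex; a survey is given in \cite{Bressloff}. One of their simplest features is bistability. When recurrent excitation is strong, a Down state of low activity and an Up state of high activity are both stable, and the field remembers which of them it was given.

Cortical activity is noisy, and its fluctuations are correlated in space. The usual model for this (see for example \cite{BW}) is, in the additive case,
\begin{equation}\label{NF}
dY(t,x)=\Big[-Y(t,x)+\int_{\R^N}w(x,y)G(Y(t,y))dy+h\Big]dt+\eps\,dW^\varphi(t,x).
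\end{equation}
Here $G$ is the gain function, $w$ the kernel, $h$ a constant input, and $W^\varphi$ a space-time white noise convolved in space with a function $\varphi$. Faugeras and Inglis \cite{FI} constructed random field solutions of such equations for every $\varphi\in L^2(\R^N)$, with no decay required of the solution at infinity. Their construction raises a basic question: \emph{for which noises can the infinite field keep its memory for all time?}

Existing results on long-time behavior concern other regimes. On bounded domains, large deviations are studied in \cite{KR}, and a gradient structure and a unique invariant measure are obtained in \cite{KT} when the noise is matched to the kernel. Otsetova and T\"olle \cite{OT} prove ergodicity on possibly unbounded domains, assuming that the leak dominates the product of the norm of the kernel and the Lipschitz constant of $G$. This makes the equation a contraction and excludes bistability. The motion of fronts under noise is analyzed in \cite{KS,IM}. We know of no published result that gives either uniqueness or non-uniqueness of the stationary law for a bistable field \eqref{NF} on $\R^N$.

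Much more is known for cellular automata. Toom \cite{Toom} proved that a state of a monotone binary automaton survives small noise exactly when it erodes finite islands of the other state. His criterion can be expressed through edge speeds \cite{SST}, and it allows two phases to coexist for an interval of biases \cite{BG}. Multiscale proofs are given in \cite{GR,BrG}, and recent developments include \cite{PBSL,CL}. The theorem requires that any $n$ given sites be faulty with probability at most $p^n$, and this fails when the correlations decay slowly.

The aim of this article is threefold. Firstly, we show that if the correlations of the noise decay more slowly than $1/\log|x|$, then an excitatory field forgets its initial state at \emph{every} noise strength (Theorem \ref{thm:forget}). No smallness is imposed on $G$ or $w$, and $w$ need not be homogeneous. Secondly, for homogeneous bistable fields with compactly supported kernel, we find the phase diagram at weak noise under only slightly faster decay (Theorem \ref{thm:diagram}). It is given by Toom's criterion applied to the speeds of planar fronts. Together these two results locate the threshold on the scale of powers of the logarithm (Theorem \ref{thm:beta}). Thirdly, for the same fields and smooth noise of finite range, we find the correlation length at which memory is lost, with the exact constant in the exponent (Theorem \ref{thm:kramers}).

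The proof of the first result hides, at a random time, a kick that lifts the lowest solution above the highest one on a large ball. If the kick cannot be detected statistically, the two solutions must have the same mean. The second moment calculation behind this is standard in detection theory (see \cite{ACHZ}), and the scale $1/\log|x|$ is that of Berman's condition for Gaussian extremes \cite{Berman}. For the second result we combine the sparse error hierarchy of G\'acs and Reif \cite{GR} with sprinkling, as used for Gaussian percolation in \cite{RS} and, under logarithmic decay, by Muirhead \cite{Muirhead}. The constant in the third result is that of Freidlin and Wentzell \cite{FW}.

The article is organized as follows. Section \ref{sec:stat} constructs the extremal stationary solutions. The three results above are proved in Sections \ref{sec:forget}, \ref{sec:diagram} and \ref{sec:kramers}. Section \ref{sec:compare} compares our two conditions on the noise, and Section \ref{sec:concl} concludes.

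\medskip
\noindent\textbf{Notation:} We write $\|\cdot\|$ for $L^2$ norms, $B(x,r)$ for closed Euclidean balls, $B_r=B(0,r)$, $*$ for convolution in space, and $\tilde\varphi(x)=\varphi(-x)$. We set $N'=N+1$. A point $p=(n,z)$ of $\Z^{N'}=\Z\times\Z^N$ has time coordinate $t(p)=n$. Constants $C$ may change from line to line.

\section{Stationary solutions of the stochastic neural field equation}\label{sec:stat}

Let $W$ be a white noise on $\R\times\R^N$, let $\eps>0$, and let $\varphi\in L^2(\R^N)$ be non-zero. As in \cite{FI}, $dW^\varphi(t,x)=\int\varphi(x-y)W(dt\,dy)$, and the spatial covariance is $c=\varphi*\tilde\varphi$. We always assume the following.

\begin{itemize}
\item[(\textbf{C1})] $G$ is nondecreasing, bounded by $C_G$ and $C_G$-Lipschitz. The kernel $w$ is measurable and nonnegative, and for some $a\in(0,1]$,
\[
\sup_x\int_{\R^N}(1+|x-y|^a)w(x,y)dy\leq C_w<\infty.
\]
\end{itemize}

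Take a jointly measurable version of the stationary Gaussian field
\[
Z(t,x)=\eps\int_{-\infty}^t\int_{\R^N}e^{-(t-s)}\varphi(x-y)W(ds\,dy),
\]
whose variance is $\eps^2\|\varphi\|^2/2$. Then $Y$ solves \eqref{NF} if and only if $V=Y-Z$ solves
\begin{equation}\label{V}
\partial_tV(t,x)=-V(t,x)+\int_{\R^N}w(x,y)G\big(V(t,y)+Z(t,y)\big)dy+h.
\end{equation}
For any measurable \emph{forcing} $Z$, Picard iteration solves \eqref{V} uniquely, and the solution is unchanged if $Z$ is modified on a null set. The iteration is monotone. Hence solutions increase with the initial condition, with $h$ and with $Z$, and subsolutions stay below supersolutions. The interval $[-M,M]$ is invariant, where $M=|h|+C_GC_w$. Note also that $-Y$ solves an equation of the same form, with gain $-G(-\cdot)$ and input $-h$. We call this \emph{reflection}.

Let $V_s^\pm$ be the solutions with $V_s^\pm(s,\cdot)=\pm M$. As $s\to-\infty$, $V^+_s$ decreases to a limit $V^+$ and $V^-_s$ increases to a limit $V^-$. The fields $Y^\pm=V^\pm+Z$ are stationary solutions of \eqref{NF}, and $Y^-\leq Y^+$.

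\begin{lem}
If $Y$ solves \eqref{NF} and $\sup_x\E|Y(0,x)|<\infty$, then for each $x$ both $\E(Y-Y^+)_+(t,x)$ and $\E(Y^--Y)_+(t,x)$ tend to zero as $t\to\infty$.
\end{lem}

\begin{proof}
We have $(V(s,x)-M)_+\leq e^{-s}|V(0,x)|$. By Gronwall's lemma, $\E(V-V_s^+)_+(s+r,x)\leq Ce^{-s+C_GC_wr}$. The quantity $\E(V_s^+-V^+)(s+r,x)$ does not depend on $s$ and vanishes as $r\to\infty$. Let $s\to\infty$ and then $r\to\infty$. The second claim follows by reflection.
\end{proof}

\begin{defin}
The field \emph{synchronizes} if $Y^+(t,x)=Y^-(t,x)$ almost surely for all $(t,x)$. Otherwise it has \emph{two phases}.
\end{defin}

In the first case all solutions as in the lemma merge, and there is exactly one stationary law with bounded first moments. This is synchronization by noise, as studied in general in \cite{FGS}. In the second case there are at least two stationary laws.

\section{Slowly decaying correlations: loss of memory}\label{sec:forget}

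We measure correlations by the smallest variance that can be reached by averaging the noise over a ball:
\[
\cE(L)=\min_\mu\iint c(x-y)\mu(dx)\mu(dy)=\min_\mu\|\tilde\varphi*\mu\|^2,
\]
where $\mu$ runs over probability measures on $B_L$. Quantities of this kind limit the benefit of pooling in a population of neurons \cite{ZSN}.

\begin{lem}\label{lem:psi}
We have $\cE(L)>0$, and there is $\psi\in L^2(\R^N)$ such that $\|\psi\|^2=1/\cE(L)$ and $\varphi*\psi\geq1$ on $B_L$.
\end{lem}

\begin{proof}
Since $c$ is continuous, a minimizer $\mu$ exists. Its Fourier transform is analytic and so is non-zero almost everywhere, which gives $\cE(L)>0$. Comparing $\mu$ with $(1-s)\mu+s\delta_x$ as $s\downarrow0$ shows that $c*\mu\geq\cE(L)$ on $B_L$. Take $\psi=\tilde\varphi*\mu/\cE(L)$.
\end{proof}

\begin{thm}\label{thm:forget}
Suppose that {\rm(\textbf{C1})} holds. There are constants $A_0,C$, depending only on $a,C_G,C_w,h$, such that whenever $L\geq2$ and $\eps^2\cE(L)\log L\geq A_0$,
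\begin{equation}\label{quant}
\sup_x\E\big[Y^+(0,x)-Y^-(0,x)\big]\leq C(1+\eps\|\varphi\|)L^{-a/16}.
\end{equation}
In particular, the field synchronizes for every $\eps>0$ if
\begin{equation}\label{slow}
\limsup_{L\to\infty}\cE(L)\log L=\infty.
\end{equation}
\end{thm}

\begin{proof}
By translating the kernel it suffices to consider $x=0$. Let $\psi$ be given by Lemma \ref{lem:psi}, and set
\[
n=\lceil L^{a/4}\rceil,\qquad A=4M,\qquad\delta=2C_GC_wL^{-a/2},\qquad A_0=8A^2/a.
\]
For $j=0,\dots,n-1$ define
\[
\chi_j=\delta\Ind_{[0,n]}+A\Ind_{[j,j+1]},\qquad g_j(t,y)=\eps^{-1}\chi_j(t)\psi(y).
\]
Consider $F(W)=V_0^-(n,0)+Z(n,0)$. Shifting $W$ by $g_j$ adds the input $\chi_j(t)(\varphi*\psi)(x)$ to \eqref{NF}. Thus $F(W+g_j)=\hat V_j(n,0)+Z(n,0)$, where $\hat V_j$ starts from $-M$ at time $0$ and solves \eqref{V} with the original forcing $Z$ and this extra input.

\step{Step 1: Each shift lifts the lower solution above the upper one.}
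On $B_L$ the extra input is at least $\chi_j$. Hence $\hat V_j\geq-M$ there, and
\[
\hat V_j(j+1,x)\geq-M+A(1-e^{-1})\geq M,\qquad x\in B_L.
\]
So $D=(V_0^+-\hat V_j)_+$ is at most $2M$ on $B_L$, and vanishes there at time $j+1$. Connections longer than $\sqrt L$ contribute at most $\delta$ to the difference of the two integral terms, and the extra input compensates for this. Therefore, for $t\in[j+1,n]$ and $x\in B_L$,
\[
D(t,x)\leq C_G\int_{j+1}^t\int_{|x-y|\leq\sqrt L}w(x,y)D(s,y)dy\,ds.
\]
We iterate this $m=\lfloor\sqrt L\rfloor$ times. Since $n\leq2L^{1/4}$, we obtain $D(n,0)\leq2M(C_GC_wn)^m/m!\leq C/L$. Consequently
\begin{equation}\label{lift}
\E F(W+g_j)\geq\E V_0^+(n,0)-C/L.
\end{equation}

\step{Step 2: A randomly chosen shift cannot be detected.}
Let
\[
\Lambda=\frac1n\sum_{j=0}^{n-1}\exp\Big(\int g_j\,dW-\tfrac12\|g_j\|^2\Big).
\]
By the Cameron--Martin theorem, $\E[\Lambda F]$ is the average of the left-hand sides of \eqref{lift}. By hypothesis,
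\[
\langle g_i,g_j\rangle=\frac{\delta^2n+2\delta A+A^2\Ind_{i=j}}{\eps^2\cE(L)}\leq CL^{-a/2}\log L+\tfrac12\Ind_{i=j}\log n.
\]
Hence $\E\Lambda^2=n^{-2}\sum_{i,j}e^{\langle g_i,g_j\rangle}\leq1+CL^{-a/8}$. Since $\E\Lambda=1$ and $\E F=\E V_0^-(n,0)$, the Cauchy--Schwarz inequality gives
\[
\E\big[V_0^+(n,0)-V_0^-(n,0)\big]\leq\E[(\Lambda-1)F]+C/L\leq C(1+\eps\|\varphi\|)L^{-a/16}.
\]
Now \eqref{quant} follows from $V_0^-\leq V^-\leq V^+\leq V_0^+$ and stationarity.
\end{proof}

\begin{rem}
Condition \eqref{slow} holds whenever $c(x)\log|x|\to\infty$. Indeed, given $A>0$, choose $r>1$ with $c(x)\geq A/\log|x|$ for $|x|\geq r$. Let $\mu$ be a minimizer for $\cE(L)$, and let $s=\sup_x\mu(B(x,r))$. Then
\[
\cE(L)\geq(1-s)A/\log(2L)-c(0)s.
\]
On the other hand, for any $x_0$ the function $c(\cdot-x_0-x_1)$, with $|x_1|=2r$, is bounded below by a positive constant on $B(x_0,r)$. If $c\geq0$, integrating against $\mu$ gives $s\leq C\sqrt{\cE(L)}$, the term $-c(0)s$ can be dropped, and \eqref{slow} follows. For general $c$, replace $c$ by $c*\mu_0$, where $\mu_0$ is the uniform law on a fixed large ball. This function is positive everywhere, and $c*\mu_0(x)\log|x|\to\infty$. Since $\|\tilde\varphi*\mu\|\geq\|\tilde\varphi*\mu_0*\mu\|$, we get $\cE(L)\geq\min_{B_{2L}}c*\mu_0*\mu_0$, which gives \eqref{slow}.
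\end{rem}

\section{Faster decay: the phase diagram at weak noise}\label{sec:diagram}

In this section and the next we consider homogeneous bistable fields.

\begin{itemize}
\item[(\textbf{C2})] $w(x,y)=w(x-y)$, where $w\geq0$ is smooth and supported in $B_1$, with $w(0)>0$ and $\int w=1$. The gain is smooth and bounded, with bounded derivatives, and $G'$ is positive, first strictly increasing and then strictly decreasing. The function $f(u)=G(u)+h-u$ has three zeros $u_-<u_0<u_+$.
\end{itemize}

It follows that $G'(u_\pm)<1<G'(u_0)$. By \cite[Section 5]{Chen} (see \cite{EM} for even kernels), for each unit vector $e$ equation \eqref{V} with $Z=0$ has a travelling front $U_e(x\cdot e-\nu(e)t)$, with $U_e'<0$, $U_e(-\infty)=u_+$ and $U_e(+\infty)=u_-$. Thus $\nu(e)$ is the speed at which the Up state advances in the direction $e$. We will see that $\nu$ is continuous. Define
\[
I=\min_\mu\int\nu\,d\mu,\qquad J=\max_\mu\int\nu\,d\mu,
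\]
where $\mu$ runs over probability measures on the unit sphere with $\int e\,\mu(de)=0$. The inequality $J>0$ is Toom's condition for the Up state to erode Down islands. Reflection replaces $\nu(e)$ by $-\nu(-e)$, and so replaces $J$ by $-I$.

The size of the noise will be measured by
\[
\fF(\varphi)=\|\varphi\|+\int_2^\infty\big\|\varphi\Ind_{\{|x|>r\}}\big\|\frac{dr}{r\sqrt{\log r}}.
\]
This has the form of Fernique's integral, taken at infinity. No regularity of $\varphi$ is needed.

\begin{thm}\label{thm:diagram}
Suppose that {\rm(\textbf{C2})} holds and let $\delta>0$. There is $\eps_0=\eps_0(w,G,h,\delta)>0$ such that the following hold whenever $\eps\fF(\varphi)\leq\eps_0$.
\begin{itemize}
\item[(i)] If $I<0<J$, the field has two phases, and $\E|Y^\pm(t,x)-u_\pm|\leq\delta$.
\item[(ii)] If $I>0$ or $J<0$, the field synchronizes.
\end{itemize}
\end{thm}

\begin{rem}
The profile satisfies
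\begin{equation}\label{profile}
U_e(r)=h+\int_0^\infty e^{-s}\int_{\R^N}w(y)G\big(U_e(r+\nu(e)s-y\cdot e)\big)dy\,ds,
\end{equation}
so $|U_e'|\leq C$ uniformly in $e$. If $h'>h$ is another bistable input, the same profile moving with speed $\nu(e)+(h'-h)/C$ is a subsolution for $h'$, and it lies below a translate of the front for $h'$. Hence $I$ and $J$ are strictly increasing in $h$. Case (i) is therefore an interval of inputs, possibly empty, and the theorem leaves at most two bistable inputs undecided.
\end{rem}

\noindent\textbf{Example 1: The line, and even kernels.}
If $N=1$ then $I=J$. If $w$ is even, every $\nu(e)$ has the sign of $\int_{u_-}^{u_+}f$ by \cite{EM}. In both cases (ii) applies to all bistable inputs except at most one.

\medskip
\noindent\textbf{Example 2: Skew kernels.}
Suppose that there are unit vectors $e_i$, with $0$ in their convex hull, such that $\int_{y\cdot e_i>0}w\geq m>1/2$ for all $i$. Let $G(u)=(1+e^{-u/\tau})^{-1}$ and $1-m<-h<m$. We claim that $I<0<J$ when $\tau$ is small.

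As $\tau\to0$ we have $u_-\to h$ and $u_+\to1+h$, so we may translate the profile so that $U_{e_i}(0)=(m+h)/2>0$. If $\nu(e_i)\leq0$, then \eqref{profile} gives $(m+h)/2\geq h+mG((m+h)/2)$, which is false for small $\tau$. Thus $J>0$. Reflection amounts here to replacing $-h$ by $1+h$, so $I<0$ as well.

In the plane, in polar coordinates, we may take any kernel as in (\textbf{C2}) of the form $w_0(r)+w_1(r)\cos3\vartheta$ with $w_1\geq0$ and $w_1\not\equiv0$, however small $w_1$ is. The vectors $e_i$ are at angles $\pi/3$, $\pi$ and $5\pi/3$. Multiplying by a bump function in the remaining variables and rescaling gives examples for all $N\geq2$.

\subsection{Planar fronts}

We first record that \eqref{V} depends locally on its data.

\begin{lem}\label{lem:local}
Given $T,\rho,\theta>0$, there are $R_1,\eta>0$ with the following property. Let $V,V'$ be solutions on $[0,T]$ with values in $[-M,M]$ and forcings $Z,Z'$. If $V(0,\cdot)\geq V'(0,\cdot)$ on $B_{R_1}$ and $\int_0^T\int_{B_{R_1}}|Z-Z'|\leq\eta$, then $V\geq V'-\theta$ on $[0,T]\times B_\rho$.
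\end{lem}

\begin{proof}
On $B_{R_1-1}$ the function $D=(V'-V)_+$ satisfies $D\leq C_G\int_0^tw*D\,ds+C_G\|w\|_\infty\eta$. By iteration,
\begin{equation}\label{cone}
D\leq C_G\|w\|_\infty\eta\,e^{C_GT}+2M(C_GT)^m/m!\qquad\text{on }B_{R_1-m}.
\end{equation}
Take $m$ large, $R_1=\rho+m$ and $\eta$ small.
\end{proof}

We may assume that $\delta$ is so small that, for some $\alpha>0$,
\begin{equation}\label{alpha}
G'\leq1-2\alpha\quad\text{on }(-\infty,u_-+3\delta]\cup[u_+-3\delta,\infty).
\end{equation}
Let $v^e$ be the solution with $Z=0$ whose initial value is $u_+-\delta$ for $x\cdot e\leq-1$, is $-M$ for $x\cdot e\geq0$, and is affine in between.

\begin{lem}\label{lem:front}
The function $\nu$ is continuous. If $\mathcal S$ is a compact set of pairs $(e,b)$ with $b<\nu(e)$, there are $\theta>0$ and an integer $T_1\geq1$ such that
\begin{equation}\label{advance}
v^e(T,x)>u_+-\delta/2\qquad\text{for }x\cdot e\leq(b+\theta)T,
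\end{equation}
for all $(e,b)\in\mathcal S$ and all positive multiples $T$ of $T_1$.
\end{lem}

\begin{proof}
We use the subsolutions of Fife and McLeod \cite{FM}. For $q_0,\kappa$ small and $A$ large,
\[
U_e\big(x\cdot e-\nu(e)t+C+A(1-e^{-\kappa t})\big)-q_0e^{-\kappa t}
\]
is a subsolution. Far from the front this holds because $G'(u_\pm)<1$, and near it because $U_e'<0$. The spatially constant solutions starting from $-M$ and $u_+-\delta$ converge to $u_-$ and $u_+$. By Lemma \ref{lem:local}, at some large time $v^e$ therefore lies above $U_e(x\cdot e+C)-q_0$ for some $C$. Hence, for each $b<\nu(e)$ and all large integers $T$,
\begin{equation}\label{adm}
v^e(T,bTe)>u_+-\delta/2.
\end{equation}
For fixed $T$, this condition is open in $(e,b)$. Since $v^e$ is a nonincreasing function of $x\cdot e$, it implies $v^e(T,\cdot)\geq v^e(0,\cdot-bTe)$, so it passes to multiples of $T$. It then implies $b\leq\nu(e)$, because $v^e$ lies below a translate of the front. Thus $\nu$ is lower semicontinuous, and by reflection it is continuous. The last claim follows by compactness.
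\end{proof}

\subsection{Lattice rules with sparse errors}

We will encode the field by a set $\sB$ of \emph{bad} lattice points, where it is not Up, and a set $\sE$ of \emph{errors}, where the noise is large.

\begin{defin}
A \emph{rule of range} $R\geq2$ consists of sets $\sB,\sE\subset\Z^{N'}$ and a set $\cL$ of linear forms on $\R^{N'}$ of norm at most $R$, such that
\begin{itemize}
\item[{\rm(R1)}] for every $q\in\R^{N'}$ there is $\lambda\in\cL$ with $\lambda(q)\leq0$;
\item[{\rm(R2)}] for every $p\in\sB\setminus\sE$ and $\lambda\in\cL$ there is $p'\in\sB$ with $t(p')=t(p)-1$, $|p'-p|\leq R$ and $\lambda(p'-p)\geq1$.
\end{itemize}
\end{defin}

Put $K=100R^3$. Let $L_0$ be an integer, large in terms of $R$ and $N$, and let $L_{k+1}=L_k^{3/2}$. Define $\sE_0=\sE$ and
\begin{align*}
\sE_{k+1}&=\{p\in\sE_k:\ 20RL_k<|p-p'|\leq6RL_{k+1}\text{ for some }p'\in\sE_k\},\\
\sB_k&=\{p\in\sB:\ \dist(p,\sE_j)>KL_j\text{ for all }j<k\}.
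\end{align*}
Call $p$ \emph{quiet} if $\dist(p,\sE_k)>KL_k$ for all $k$, and \emph{very quiet} if $\dist(p,\sE_k)>L_{k+2}$ for all $k$. Both properties persist when $\sE$ is reduced.

\begin{lem}\label{lem:steps}
Let $p\in\sB_k$ with $\dist(p,\sE_k)>3RL_k$, and let $\lambda\in\cL$. Then there is $p'\in\sB_k$ such that $n=t(p)-t(p')$ lies in $[L_k,2L_k]$, $|p'-p|\leq Rn$ and $\lambda(p'-p)\geq n/2$. In particular, if $t$ is bounded below on $\sB$, then no quiet point is bad.
\end{lem}

We call such a move a \emph{$k$-step} along $\lambda$, of duration $n$.

\begin{proof}
We prove the claim with $v_kn$ in place of $n/2$, where $v_0=1$ and
\[
v_{k+1}=v_k-(1+R^2)(4K+2)L_k^{-1/2}.
\]
For large $L_0$, all $v_k$ are at least $1/2$. For $k=0$, apply (R2) $L_0$ times.

Now let $p\in\sB_{k+1}$ with $\dist(p,\sE_{k+1})>3RL_{k+1}$. The set $\sE_k\cap B(p,3RL_{k+1})$ contains no point of $\sE_{k+1}$, so its diameter is at most $20RL_k$. If it is empty, take $k$-steps along $\lambda$ until their total duration reaches $L_{k+1}$. Otherwise let $q$ be one of its points. Within $B(p,2RL_{k+1})$, a $k$-step is available from every point of $\sB_k$ outside $B(q,23RL_k)$.

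Take $k$-steps along $\lambda$, and suppose that we meet $B(q,2KL_k)$, first at $p^*$ (possibly $p^*=p$). Then $|p^*-q|\geq KL_k$. By (R1) there is $\lambda'$ with $\lambda'(q-p^*)\leq0$, and we switch to steps along $\lambda'$. These never reach $B(q,23RL_k)$. Indeed, reaching a point $p''$ of that ball after a duration $m$ would require both
\[
Rm\geq(K-23R)L_k\quad\text{and}\quad m/2\leq\lambda'(p''-p^*)\leq\lambda'(p''-q)\leq23R^2L_k,
\]
which are incompatible. After a duration of at most $(4K+2)L_k$, the time coordinate is less than $t(q)-2KL_k$. We then end the detour and return to $\lambda$.

Stop at the first point outside the detour at which the total duration $n$ is at least $L_{k+1}$. Then $n\leq2L_{k+1}$. This point lies outside $B(q,2KL_k)$, so it belongs to $\sB_{k+1}$. During the detour $\lambda$ decreases by at most $R^2$ per unit time, so its total increase is at least $v_{k+1}n$.

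Finally, a quiet bad point admits $k$-steps for every $k$, which is impossible if $t$ is bounded below on $\sB$.
\end{proof}

The next lemma replaces the product bound in Toom's theorem.

\begin{lem}\label{lem:sparse}
Let $\sE=\{p:\Psi_p>u\}$ for a random family $(\Psi_p)_{p\in\Z^{N'}}$. Suppose that for each $k$ there is a family $\Psi^k$, jointly stationary with $\Psi$, whose restrictions to two sets at distance greater than $6RL_k$ are independent. Suppose also that, for some $s_k\geq0$,
\[
\bbP(|\Psi_0-\Psi^k_0|>s_k)\leq L_k^{-30N'},\qquad\bbP\Big(\Psi_0>u-2\sum_ks_k\Big)\leq L_0^{-10N'}.
\]
Then $\bbP(\dist(0,\sE_k)\leq L_{k+2})\leq L_k^{-2}$ for all $k$. In particular, $0$ is very quiet with probability at least $1-1/L_0$.
\end{lem}

\begin{proof}
Let $\pi_k(v)$ be the probability that $0\in\sE_k$ when the threshold is $v$. The event $p\in\sE_k$ is increasing in $\sE$, and by induction it depends only on $\sE\cap B(p,7RL_k)$. On this ball $|\Psi-\Psi^k|\leq s_k$, except with probability at most $\omega_k=L_k^{-28N'}$. The two balls involved in the definition of $\sE_{k+1}$ are more than $6RL_k$ apart. Passing from $\Psi$ to $\Psi^k$, using independence, and passing back, we get
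\[
\pi_{k+1}(v+2s_k)\leq(13RL_{k+1})^{N'}\big[(\pi_k(v)+\omega_k)^2+2\omega_k\big].
\]
By induction, $\pi_k(u-2\sum_{j\geq k}s_j)\leq L_k^{-10N'}$. A union bound over $B_{L_{k+2}}$ completes the proof.
\end{proof}

\subsection{A criterion for synchronization}

The difference $D=Y^+-Y^-$ takes values in $[0,2M]$ and solves
\begin{equation}\label{lin}
\partial_tD=-D+w*(QD),
\end{equation}
where $Q\in[0,C_G]$ is the mean of $G'$ over $[Y^-,Y^+]$. A \emph{path} is a finite sequence $\pi=(p_0,\dots,p_n)$ in $\Z^{N'}$ with $p_0=0$ and $t(p_i)=-i$. Its length is $|\pi|=\sum_i|p_{i+1}-p_i|$.

\begin{lem}\label{lem:sync}
There are $\rho_0,\theta_0>0$, depending only on $\alpha,C_G,N$, with the following property. Let $T\geq4/\alpha$, and call $(n,z)$ \emph{contracting} if
\[
\int_{(n-1)T}^{nT}\sup_{x\in B(Tz,\rho_0T)}(w*Q)(t,x)\,dt\leq(1-\alpha)T.
\]
Suppose that almost surely there is $C<\infty$ such that every path $\pi$ has at most $C+\theta_0|\pi|$ points that are not contracting. Then the field synchronizes.
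\end{lem}

\begin{proof}
Choose $\kappa>0$ with $e^\kappa(1-\alpha)-1+3\kappa\sqrt N\leq-\alpha/2$. Put $C_1=2C_Ge^{2\kappa}$ and $\rho_0=(C_1+1)/\kappa$. With $m(t)=\sup_{B_{\rho_0T}}(w*Q)(t,\cdot)$, the function
\[
\exp\Big(\kappa|x|+\int_0^t(e^\kappa m(s)-1)ds\Big)+\exp\big(C_1t+2\kappa|x|-\kappa\rho_0T\big)
\]
is a supersolution of \eqref{lin}. Indeed, the first term is one in $B_{\rho_0T}$. Outside this ball it is smaller than the second term, which absorbs its defect by the choice of $C_1$.

Let $d(n,z)$ be the supremum of $D(nT,\cdot)$ over $Tz+[0,T)^N$. Comparison with translates of this supersolution gives
\[
d(n,z)\leq A(n,z)\sup_{z'}e^{-\kappa T|z-z'|}d(n-1,z'),
\]
where $A\leq2e^{-\alpha T/2}\leq e^{-\alpha T/4}$ at contracting points, and $A\leq e^{C_2T}$ everywhere, for some $C_2=C_2(\alpha,C_G,N)$. Let $\kappa'=\min(\kappa,\alpha/4)$ and $\theta_0=\kappa'/(2C_2+2)$. Iterating $n$ times,
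\[
d(0)\leq2M\sup_{|\pi|\geq n}\exp\big(T[(C_2+1)C-\kappa'|\pi|/2]\big).
\]
Hence $d(0)=0$, and we conclude by stationarity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:diagram}}

By reflection it suffices to show that $J>0$ implies the estimate on $Y^+$, and that $I>0$ implies synchronization.

For the first claim, take $\mathcal S=\{(e,\nu(e)-J):|e|=1\}$. For the second, note that the compact convex hull of the points $(e,\nu(e))$ misses $\{0\}\times(-\infty,0]$. Separating these two sets gives $\xi\in\R^N$ with $\xi\cdot e<\nu(e)$ for all $e$, and we may take $\xi$ rational. In this case let $\mathcal S=\{(e,\xi\cdot e):|e|=1\}$.

Let $T$ be a large multiple of the integer $T_1$ of Lemma \ref{lem:front}, with $T\xi\in\Z^N$ in the second case. Let $\cL$ consist of the forms
\begin{equation}\label{forms}
\lambda(n,z)=bTn-z\cdot e,\qquad(e,b)\in\mathcal S.
\end{equation}
In both cases some average of these forms vanishes, so (R1) holds.

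\step{Step 1: The rule.}
Take $R_1,\eta$ from Lemma \ref{lem:local}, with $\rho=\rho_0T+\sqrt N+1$ and tolerance $\delta/2$. Reduce $\eta$ so that $C_G\|w\|_\infty\eta\leq\alpha\delta$. For a solution $V$ with values in $[-M,M]$, call $(n,z)$ bad if $V(nT,x)<u_+-\delta$ for some $x\in z+[0,1)^N$. Call it an error if
\[
\Psi_{(n,z)}:=\int_{(n-1)T}^{nT}\int_{B(z,R_1)}|Z|>\eta.
\]
Suppose that $(1,0)$ is not an error, and that no point $(0,z')$ with $|z'|\leq R_1+\sqrt N$ and $z'\cdot e\leq-bT-1$ is bad. Then $V(0,\cdot)\geq v^e(0,\cdot+(bT+1+\sqrt N)e)$ on $B_{R_1}$. By Lemma \ref{lem:local} and \eqref{advance}, $(1,0)$ is not bad, provided $\theta T\geq1+2\sqrt N$. This is (R2). We fix a range $R$ much larger than $R_1$ and $T(1+\max_{\mathcal S}|b|)$.

\step{Step 2: The errors are sparse.}
Define $Z^k$ like $Z$, but with $\varphi\Ind_{B_{L_k}}$ in place of $\varphi$ and with the time integral restricted to $[t-L_k,t]$. The corresponding family $\Psi^k$ has the independence required in Lemma \ref{lem:sparse}. The variance of $Z-Z^k$ is at most $\sigma_k^2$, where
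\[
\sigma_k=\eps\big\|\varphi\Ind_{\{|x|>L_k\}}\big\|+\eps e^{-L_k}\|\varphi\|.
\]
By Jensen's inequality, any space-time average $X$ of $|Z-Z^k|$ satisfies $\E\exp(X^2/4\sigma_k^2)\leq\sqrt2$. We may therefore take $s_k=C\sigma_k\sqrt{\log L_k}$. Since
\[
\int_{L_{k-1}}^{L_k}\frac{dr}{r\sqrt{\log r}}=2\big(1-\sqrt{2/3}\big)\sqrt{\log L_k},
\]
we have $\sum_ks_k\leq C(L_0)\eps\fF(\varphi)$. The same Gaussian bound applies to $\Psi_0$. So for any large $L_0$, Lemma \ref{lem:sparse} applies once $\eps_0$ is small.

\step{Step 3: Proof of (i).}
Apply Lemma \ref{lem:steps} to the bad points of $V^+_{-mT}$, all of which have time coordinate greater than $-m$. No quiet point is bad. Letting $m\to\infty$, we get $V^+(0,0)\geq u_+-\delta$ with probability at least $1-1/L_0$.

The noiseless solution starting from $M$ converges to $u_+$. By Lemma \ref{lem:local}, it follows that $V^+(0,0)\leq u_++\delta$ with probability close to one when $\eps_0$ is small. Since $|V^+|\leq M$ and $\E|Z|\leq\eps_0$, we obtain $\E|Y^+-u_+|\leq2\delta$ for large $L_0$ and small $\eps_0$. As $\delta$ was arbitrarily small, (i) follows.

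\step{Step 4: If $I>0$, then almost surely no quiet point is bad for $V^-$.}
Suppose otherwise. The shift of $W$ by $(T,T\xi)$ is ergodic, so almost surely infinitely many of the points $(n,nT\xi)$, $n\geq1$, are quiet and bad. By the Cameron--Martin theorem, the same holds for the forcing
\[
\hat Z(t,x)=Z(t,x)+A\chi(t)(\varphi*\psi)(x).
\]
Here $\varphi*\psi\geq1$ on $B_{2L_1}$, and $\chi\in C^1(\R)$ is positive on $(-t_0,0)$ and zero elsewhere.

Since $\sup G+h>u_+$, we can choose $t_0$ and then $A$ so large that, with probability at least $1/2$, no point $(0,z)$ with $|z|\leq L_1$ is bad for $\hat Z$. This follows from dominated convergence in \eqref{V}. Fix an outcome in this event for which, in addition, $0$ is very quiet for $Z$.

Let $\sE$ now consist of the errors with $n\geq1$, which are the same for $Z$ and $\hat Z$. Let $\sB$ consist of the bad points for $\hat Z$, together with all points with $n\leq0$. This is again a rule of range $R$. The origin is very quiet for it, and infinitely many points $(n,nT\xi)$ with $n\geq1$ are quiet and bad. We will steer from one of these to a bad point near the origin.

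Put $y(n,z)=z-nT\xi$, so that the forms in $\cL$ are $-e\cdot y$. Always choose $e=y/|y|$ (any $e$ if $y=0$). A $k$-step of duration $m$ then changes $y$ to some $y'$ with $|y'-y|\leq R^2m$ and $|y'|^2\leq|y|^2-m|y|+R^4m^2$. Distinguishing whether or not $|y|\geq4R^4L_k$, we find
\begin{equation}\label{steer}
|y'|\leq\max(|y|-m/4,\ HL_k),\qquad H=6R^4.
\end{equation}
Say that $p$ is in \emph{position $k$} if
\[
p\in\sB_k,\qquad|y(p)|\leq HL_k,\qquad8HL_k\leq t(p)\leq(8H+2)L_k.
\]
By \eqref{steer}, $k$-steps lead to position $k$ from any quiet bad point $(n,nT\xi)$ with $8HL_k\leq n<8HL_{k+1}$. They also lead from position $k+1$ to position $k$, since the duration available exceeds $4HL_{k+1}$. All these steps exist, because they take place within distance $CL_{k+1}$ of the very quiet origin.

We thus reach position $0$. Applying (R2) repeatedly to the bad set of $\hat Z$, we arrive at a point $(0,z)$ that is bad for $\hat Z$, with $|z|\leq CL_0\leq L_1$. This is a contradiction.

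\step{Step 5: Proof of (ii).}
Suppose that $p=(n,Tz)$ satisfies $\dist(p,\sE_k)>2KL_k$ for all $k$. Then $p$ is not an error, and by Step 4 no point within distance $R$ of it is bad for $V^-$. By Lemma \ref{lem:local}, $V^-\geq u_+-2\delta$ on $[(n-1)T,nT]\times B(Tz,\rho_0T+1)$. There \eqref{alpha} gives $Q\leq1-2\alpha+C_G|Z|/\delta$. By the choice of $\eta$, the point $(n,z)$ is contracting.

By the Borel--Cantelli lemma, almost surely $\dist(0,\sE_k)>L_{k+2}$ for all $k$ beyond some random $k_0$. So if $(n,z)$ is not contracting, there is a largest $k$ with $\dist((n,Tz),\sE_k)\leq2KL_k$. The point $(n,Tz)$ then lies in the $2KL_k$-neighborhood $\mathsf F_k$ of $\sE_k\setminus\sE_{k+1}$.

Two points of $\mathsf F_k$ are at distance either at most $5KL_k$ or at least $L_{k+1}$. Moreover $\dist(0,\mathsf F_k)\geq L_{k+1}$ for $k\geq k_0$. The image of a path $\pi$ under $(n,z)\mapsto(n,Tz)$ has length at most $T|\pi|$, and its points have distinct times. It therefore has at most $6KL_k(\Ind_{k<k_0}+T|\pi|/L_{k+1})$ points in $\mathsf F_k$. For large $L_0$ the sum over $k$ is at most $C(k_0)+\theta_0|\pi|$, and Lemma \ref{lem:sync} applies. \qed

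\section{Noise of finite range: the critical correlation length}\label{sec:kramers}

Fix a smooth compactly supported $\varphi$ with $\|\varphi\|=1$, and let $\varphi_\ell(x)=\ell^{-N/2}\varphi(x/\ell)$. Changing $\ell$ changes the correlation length but not the variance at a point. Since $\fF(\varphi_\ell)\leq C\sqrt{\log\ell}$ for $\ell\geq2$, Theorem \ref{thm:diagram} applies when $\eps^2\log\ell$ is small. The estimate \eqref{quant}, with $L=\ell$, applies when $\eps^2\log\ell$ is large. The exact threshold is
\[
\Delta=2\min\Big(\int_{u_-}^{u_0}|f|,\ \int_{u_0}^{u_+}|f|\Big).
\]
To exponential order, $e^{\Delta/\eps^2}$ is the time that the scalar diffusion $dy=f(y)dt+\eps\,dB$ takes to leave its shallower well.

\begin{thm}\label{thm:kramers}
Suppose that {\rm(\textbf{C2})} holds. Let $\gamma>0$, and let the noise be given by $\varphi_\ell$ with $\ell=e^{\gamma/\eps^2}$.
\begin{itemize}
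\item[(i)] If $\gamma<\Delta$ and $I<0<J$, then $\E|Y^\pm(t,x)-u_\pm|\to0$ as $\eps\to0$. In particular the field has two phases for small $\eps$.
\item[(ii)] If $\gamma>\Delta$, the field synchronizes for small $\eps$, whatever the values of $I$ and $J$.
\end{itemize}
\end{thm}

We will use repeatedly that $\eps^{-1}Z(t,\ell x)$ has a fixed law, and is continuous in $t$ and smooth in $x$.

\begin{proof}[Proof of (i)]
By reflection we need only consider $Y^+$. Fix $\gamma'\in(\gamma,\Delta)$, and let $\mathcal K$ be the set of $\zeta\in H^1(\R)$ with
\[
\tfrac12\|\zeta'+\zeta\|^2=\tfrac12\big(\|\zeta'\|^2+\|\zeta\|^2\big)\leq\gamma'.
\]
We first study \eqref{V} with a spatially constant forcing $\zeta\in\mathcal K$.

\step{Step 1: Such a forcing cannot switch the state.}
For $y\geq u_0$ let $\Phi(y)=2\int_{y\wedge u_+}^{u_+}f$. For small $\delta$ there is $u_1\in(u_0,u_+)$ with $\Phi(u_1)=\Phi(u_+-2\delta)+\gamma'$. Let $v$ be the spatially constant solution with $v(t_0)=u_+-\delta$, and suppose that $|\zeta(t_0)|\leq\delta$. Then $y=v+\zeta$ solves $y'=f(y)+g$ with $g=\zeta'+\zeta$. Since $-2f(f+g)\leq g^2/2$, the quantity $\Phi(y)$ can increase by at most $\gamma'$. Thus $y\geq u_1$ at all later times.

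Call a time $t$ \emph{$r$-calm} if $|\zeta|\leq r$ on $[t-T_2,t]$. Choosing $T_2\geq1$ large and then $\eta\leq\delta/2$ small, we deduce that
\begin{equation}\label{recover}
v(t)\geq u_+-\delta/4\quad\text{at every $2\eta$-calm time }t\geq t_0+T_2.
\end{equation}
Take $\mathcal S=\{(e,\nu(e)-J):|e|=1\}$, and take $\theta,T_1$ from Lemma \ref{lem:front}. Reduce $\eta$ so that $2\eta e^{C_GT_1}\leq\delta/2$. By the $H^1$ bound, the set $\{|\zeta|>\eta/2\}$ is covered by a bounded number of unit intervals, uniformly over $\mathcal K$. Hence there is $T_3$ such that every interval of length $T_3$ contains an $\eta/2$-calm time.

\step{Step 2: It delays a front by a bounded amount.}
Let $(e,b)\in\mathcal S$, and let $t_0$ and $t_1\geq t_0+T_2$ be $2\eta$-calm. Let $V$ take values in $[-M,M]$, with $V(t_0,x)\geq u_+-\delta$ for $x\cdot e\leq0$. We claim that
\begin{equation}\label{delay}
V(t_1,x)\geq u_+-\delta/2\quad\text{for }x\cdot e\leq(b+\theta)(t_1-t_0)-C,
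\end{equation}
with $C$ independent of $\zeta,e,t_0,t_1$.

We move from one $2\eta$-calm time $t$ to another, keeping track of a half-space on which $V\geq u_+-\delta$. If $|\zeta|\leq2\eta$ on $[t,t+T_1]$, we move to $t+T_1$, and by \eqref{advance} the half-space advances by $(b+\theta)T_1$. Otherwise we jump to a $2\eta$-calm time in $t+T_1+T_2+[0,T_3]$. As soon as $t_1-t\leq T_1+2T_2+T_3$, we instead jump to $t_1$.

Each jump has a duration between $T_2$ and a constant. By \eqref{recover} and Lemma \ref{lem:local}, at its end $V\geq u_+-\delta/2$ on a half-space that has retreated by a bounded distance. The number of jumps is bounded by Step 1. This proves \eqref{delay}.

\step{Step 3: The rule.}
Fix a large $T$, independent of $\eps$. Now call $(n,z)$ bad if $V(t,x)<u_+-\delta$ for some $x\in z+[0,1)^N$ and some $t\in[nT-T_3,nT]$ that is $\eta$-calm for $Z(\cdot,x)$. Call it an error unless there is $\zeta\in\mathcal K$ with $|Z-\zeta|\leq\eta'$ on $[(n-2)T,nT]\times B(z,R_1)$. Here $R_1$ is large and $\eta'\leq\eta/2$ is small.

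Suppose that $(n,z)$ is bad and is not an error. The time $t_1$ that makes it bad is $2\eta$-calm for $\zeta$. Choose $t_0\in[(n-1)T-T_3,(n-1)T]$ that is $\eta/2$-calm for $\zeta$. Then $t_0$ is $\eta$-calm for $Z(\cdot,x)$ for all $x\in B(z,R_1)$. The argument of Step 1 in the proof of Theorem \ref{thm:diagram}, with \eqref{delay} in place of \eqref{advance}, now gives a rule with the forms \eqref{forms} and some range $R$. It only requires $V$ to be a supersolution. We apply it to $V_s^+$, extended by $M$ before time $s$.

Next we pass to the scale $m=\lceil\ell\rceil$. Fix an integer $j\geq R\sqrt N+1$. Call $(n,z)$ \emph{coarsely bad} if some $(jmn,z')$ with $z'\in mz+[0,m)^N$ is bad. Let $\mathcal H$ be the set of functions
\[
\int_{-\infty}^te^{-(t-s)}(\varphi_\ell*g(s,\cdot))(x)ds,\qquad g\in L^2(\R\times\R^N),\quad\tfrac12\|g\|^2\leq\gamma'.
\]
Each of them belongs to $\mathcal K$ for fixed $x$, and is $C/\ell$-Lipschitz in $x$. For a large constant $\bar R$, let $\Psi_{(n,z)}$ be the maximum, over integers $jm(n-1)<n'\leq jmn$, of the uniform distance from $Z$ to $\mathcal H$ on $[(n'-2)T,n'T]\times B(mz,\bar Rm)$.

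If $\Psi_{(n,z)}\leq\eta'/2$ and $\eps$ is small, we can apply (R2) $jm$ times from $(jmn,z')$ without meeting an error. The coarsely bad points, the errors $\{\Psi>\eta'/2\}$ and the forms $(n,z)\mapsto\lambda(jn,z)$ therefore make up a rule of range $\bar R$. The choice of $j$ covers the rounding.

\step{Step 4: The errors are sparse.}
Fix a large $L_0$. After rescaling space by $\ell$, each window in the definition of $\Psi$ has bounded size. For small $\eps$, we have $|Z|\leq\eta'/4$ on such a window with probability at least $1/2$. The Gaussian isoperimetric inequality \cite{Borell} then gives
\[
\bbP(\Psi_0>\eta'/4)\leq jm\,e^{-\gamma'/\eps^2},
\]
which tends to zero because $\gamma<\gamma'$.

Define $\Psi^k$ by restricting the time integral in $Z$ to $[t-jmTL_k,t]$. Since $\varphi$ has compact support, $\Psi^k$ has the independence required in Lemma \ref{lem:sparse}. Moreover $\E|\Psi_0-\Psi_0^k|\leq Cme^{-mL_k}$. So for small $\eps$ that lemma applies, with $s_k=2^{-k-4}\eta'$.

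By Lemma \ref{lem:steps}, with probability at least $1-1/L_0$ the origin is not coarsely bad, for any $s$. The time $0$ is $\eta$-calm for $Z(\cdot,0)$ with probability tending to one. Hence $\bbP(V^+(0,0)<u_+-\delta)\leq2/L_0$ for small $\eps$. We conclude as in Step 3 of the proof of Theorem \ref{thm:diagram}.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $\gamma'\in(\Delta,\gamma)$. We apply Lemma \ref{lem:sync} with $T=e^{\gamma'/\eps^2}$. Put $\omega=\sqrt{T/\ell}$, which is exponentially small in $\eps^{-2}$, and $\rho_1=\rho_0+10C_G+2$.

Given $(n,z)$, let $\zeta(t)=Z(t,Tz)$, and let $y^\pm$ solve
\[
dy^\pm=(f(y^\pm)\pm C_G\omega)dt+\eps\,dW^{\varphi_\ell}(t,Tz),\qquad y^\pm((n-1)T)=\pm(M+1).
\]
Consider the following conditions.
\begin{itemize}
\item[(a)] $|\zeta((n-1)T)|\leq1$, and $|Z-\zeta|\leq\omega$ on $[(n-1)T,nT]\times B(Tz,\rho_1T)$.
\item[(b)] For all but a fraction $\alpha/C_G$ of $[(n-1)T,nT]$, the values $y^+$ and $y^-$ are both within $\delta$ of $u_+$, or both within $\delta$ of $u_-$.
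\end{itemize}

\step{Step 1: These conditions imply that $(n,z)$ is contracting.}
Under (a), the functions $y^+-\zeta$ and $y^--\zeta$ are a supersolution and a subsolution of \eqref{V} on $B(Tz,\rho_1T-1)$. They start above $M$ and below $-M$. The iteration leading to \eqref{cone}, with $m=\lceil10C_GT\rceil$, gives
\[
y^--o(1)\leq Y^-\leq Y^+\leq y^++o(1)\quad\text{on }B(Tz,\rho_0T+1).
\]
By \eqref{alpha}, $Q\leq1-2\alpha$ there at the times described in (b). Since $Q\leq C_G$ always, the claim follows.

\step{Step 2: Condition (b) fails with probability $o(1)$.}
The diffusions $y^\pm$ have stationary densities
\[
\pi^\pm(y)\propto\exp\Big(\frac2{\eps^2}\int_0^y(f\pm C_G\omega)\Big).
\]
Both concentrate on $\{u_-,u_+\}$. Since $\omega/\eps^2\to0$, their distance in total variation tends to zero.

Let $F$ be an indicator function with mean $\bar F$ under $\pi^\pm$. The Poisson equation for $y^\pm$ with right-hand side $F-\bar F$ has a solution $g$ with
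\[
g'(y)=\frac2{\eps^2\pi^\pm(y)}\int_{-\infty}^y(F-\bar F)\pi^\pm=-\frac2{\eps^2\pi^\pm(y)}\int_y^\infty(F-\bar F)\pi^\pm.
\]
Suppose for example that $u_-$ is the shallower well. Using the first formula for $y\leq u_+$ and the second for $y\geq u_+$, we get $\sup|g'|\leq e^{(\Delta+o(1))/\eps^2}=o(T)$. Since $\E|y^\pm|$ stays bounded, It\^o's formula shows that the expected time average of $F(y^\pm)$ is $\bar F+o(1)$.

So each diffusion spends an expected fraction $o(1)$ of the time at distance more than $\delta$ from $\{u_-,u_+\}$. As $y^-\leq y^+$, taking $F=\Ind_{(u_0,\infty)}$ shows that the expected fraction of time with $y^-\leq u_0<y^+$ is also $o(1)$. Markov's inequality gives the claim.

\step{Step 3: Counting paths.}
Take $m$ lattice points with distinct times. Their conditions (b) are independent, so all of them fail with probability at most $o(1)^m$.

For (a), let $S$ be the sum over these points of $|\zeta((n-1)T)|+\omega^{-1}\sup|Z-\zeta|$, with the supremum taken as in (a). Bounding the gradient of the rescaled field gives $\E\sup|Z-\zeta|\leq C\omega^2\eps\sqrt{\log T}\leq C\omega^2$. Hence $\E S\leq m/2$ for small $\eps$. A shift of $W$ by $g$ changes $Z(t,x)$ by at most $\eps G_g(t)$, and its gradient by at most $C\eps G_g(t)/\ell$, where
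\[
G_g(t)^2=\int_{-\infty}^te^{-(t-s)}\|g(s,\cdot)\|^2ds.
\]
The suprema of $G_g^2$ over the $m$ time intervals sum to at most $3\|g\|^2$. So the shift changes $S$ by at most $C\eps\sqrt m\,\|g\|$. By Gaussian concentration, (a) fails at all $m$ points with probability at most $\bbP(S>m)\leq e^{-m/(C\eps^2)}$.

There are at most $C^r$ paths of length at most $r$. By the two bounds above, the probability that one of them has more than $\theta_0r$ non-contracting points is at most $C^ro(1)^{\theta_0r/2}$. This is summable over integers $r$ when $\eps$ is small. The Borel--Cantelli lemma and Lemma \ref{lem:sync} complete the proof.
\end{proof}

\section{Comparison of the two conditions on the noise}\label{sec:compare}

To see how close \eqref{slow} is to the failure of $\fF(\varphi)<\infty$, consider
\[
\varphi^{(\beta)}(x)=(1+|x|^2)^{-N/4}\big(\log(2+|x|^2)\big)^{-\beta},\qquad\beta>1/2.
\]
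These functions are smooth and lie in $H^1(\R^N)$. They therefore all satisfy the hypotheses on the noise in both the existence theorem and the regularity theorem of \cite{FI}. Their long-time effects are nevertheless different.

\begin{thm}\label{thm:beta}
Let $\varphi=\varphi^{(\beta)}$. Then $c(x)$ is of order $(\log|x|)^{1-2\beta}$ at infinity, and the following hold.
\begin{itemize}
\item[(i)] If $\beta<1$, every field satisfying {\rm(\textbf{C1})} synchronizes, for every $\eps>0$.
\item[(ii)] If $\beta>1$, every field satisfying {\rm(\textbf{C2})} and $I<0<J$ has two phases for all small $\eps$. Such fields exist for every $N\geq2$.
\end{itemize}
\end{thm}

\begin{proof}
For large $r$, the quantity $\|\varphi\Ind_{\{|y|>r\}}\|^2$ is of order $(\log r)^{1-2\beta}$. For $|x|\leq2L$, restrict the integral $c(x)=\int\varphi(y)\varphi(y+x)dy$ to $|y|>4L$. This gives $c(x)\geq(\log L)^{1-2\beta}/C$.

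For the upper bound, the two regions $|y|\leq|x|/2$ and $|y+x|\leq|x|/2$ contribute $O((\log|x|)^{-2\beta})$. The rest is $O((\log|x|)^{1-2\beta})$ by the Cauchy--Schwarz inequality.

It follows that $\cE(L)\log L\geq(\log L)^{2-2\beta}/C$, so Theorem \ref{thm:forget} gives (i). The integrand in $\fF(\varphi)$ is of order $r^{-1}(\log r)^{-\beta}$, so Theorem \ref{thm:diagram} and Example 2 give (ii).
\end{proof}

\section{Conclusion}\label{sec:concl}

We have studied when an infinite excitatory neural field with additive noise can remember its state. Two mechanisms compete. Fronts repair a faulty region of size $L$ in a time proportional to $L$, provided that their speeds satisfy Toom's criterion. Shared fluctuations switch such a region all at once, at a rate that is exponentially small in $1/(\eps^2\cE(L))$. Balancing the two explains both the logarithmic threshold of Theorem \ref{thm:beta} and the critical correlation length of Theorem \ref{thm:kramers}. In particular, the variance of the noise at a single point does not determine whether memory survives.

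Several cases are not covered. We have not decided the borderline exponent $\beta=1$ at weak noise, or the borderline value $\gamma=\Delta$. Theorem \ref{thm:diagram} says nothing when $I=0$ or $J=0$, which includes the balanced input for an even kernel. There planar fronts stand still, and any memory would have to come from a slower effect such as curvature. Finally, all our proofs use additive noise and the comparison principle, so multiplicative noise and kernels with inhibition require further arguments.

\end{document}
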